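# A Direct Existence Proof for Vector Quasi-Variational Inequalities Over Product Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Ansari, Schaible and Yao for vector quasi-variational inequalities over a finite product of convex sets. The operator is relatively maximal pseudomonotone. The constraint map has nonempty convex values, compactly open fibres and a compactly closed set of fixed points. Outside a closed compact set, one common point is assumed to be feasible and to violate the inequality; an example shows that feasibility must be part of this assumption. The proof uses one finite cover and Brouwer's theorem on a simplex, with no auxiliary problem and no fixed point or intersection theorem for multivalued maps. Changing one step gives the corresponding result for multivalued operators.

**Key words:** Brouwer's fixed point theorem, product sets, relatively maximal pseudomonotone maps, vector quasi-variational inequalities.

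## 1. Introduction and Problem Formulation

Vector variational inequalities go back to Giannessi [11], and relative monotonicity on product sets was studied by Konnov [13]. Ansari, Schaible and Yao [1, Theorem 3.1] obtained an existence theorem for vector problems over product sets in which the feasible set moves with the point and the operator need not be continuous.

Their proof first shows that the problem is equivalent to one of Minty type. It then introduces two multivalued maps and, following Ding [9], builds two more from them piecewise. Finally it computes fibres and invokes a fixed point theorem of Chowdhury and Tan [7] for a pair of multivalued maps. Piecewise maps also underlie later results on finite-dimensional quasi-equilibrium problems, where they are combined with Michael's selection theorem; see [6, 8].

The closest alternative known to us is the approach of Hai and Khanh [12] and Luc [14] to general quasi-equilibrium and variational relation problems. It expresses the solutions as an intersection of sets and applies Fan's infinite-dimensional KKM lemma [10]. For a discontinuous operator these sets need not be closed. One then has to pass to their closures, or to sets of Minty type, and afterwards return to the original problem.

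In this paper we prove the theorem of [1] directly from Brouwer's theorem. If a point is not a solution, one test point rules out a whole compactly open set around it. If there is no solution, finitely many test points therefore rule out every point. Brouwer's theorem then gives a point that is an average of test points ruling it out, and convexity makes this impossible. The coercivity assumption just supplies one more member of the cover. This also settles a step left unverified in [1] (Remark 3.1).

The ingredients are classical, and our contribution is the shorter argument assembled from them. Combining a finite cover with Brouwer's theorem is Browder's method [5], and the distance weights come from the usual derivation of the KKM lemma; see [2]. Evaluating the operator at the test point is Minty's device [15]. Locally chosen test points are familiar from local majorization [3] and the local intersection property [16]. The separate treatment of fixed and nonfixed points of the constraint map occurs in [1, 9, 12, 14].

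We now fix the setting. For $i\in I=\{1,\dots,m\}$, let $K_i$ be a nonempty convex set in a real topological vector space $X_i$, and put $X=\prod_i X_i$ and $K=\prod_i K_i$. Let $C\ne Y$ be a closed convex cone with nonempty interior in a real topological vector space $Y$. No space is assumed Hausdorff or locally convex. The set
$$N=-\operatorname{int}C$$
is open and convex. It does not contain $0$, since a cone that is a neighbourhood of $0$ is the whole space.

Write $L(X_i,Y)$ for the continuous linear maps from $X_i$ to $Y$. For $u\in\prod_i L(X_i,Y)$ and $x\in X$, put
$$\langle u,x\rangle=\sum_{i\in I}\langle u_i,x_i\rangle .$$
This expression is linear and continuous in $x$. Given $f_i:K\to L(X_i,Y)$ and $A_i:K\to 2^{K_i}$, let $f=(f_i)_{i\in I}$ and $A(x)=\prod_i A_i(x)$. The *vector quasi-variational inequality problem* and the associated *system* ask for a point $\bar x\in K$ with $\bar x\in A(\bar x)$ such that, respectively,
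$$\langle f(\bar x),y-\bar x\rangle\notin N\quad\text{for all }y\in A(\bar x),\tag{VQVIP}$$
$$\langle f_i(\bar x),y_i-\bar x_i\rangle\notin N\quad\text{for all }i\in I,\ y_i\in A_i(\bar x).\tag{SVQVIP}$$

For maps $F_i:K\to2^{L(X_i,Y)}$ with nonempty values, put $F(x)=\prod_iF_i(x)$. The *generalized* problems (GVQVIP) and (SGVQVIP) ask for $\bar x\in A(\bar x)$ and $\bar u\in F(\bar x)$ satisfying the same relations with $\bar u$ in place of $f(\bar x)$.

## 2. Preliminaries

DEFINITION 2.1. A set $U\subseteq K$ is *compactly open* if its trace on each compact set $E\subseteq K$ is open in $E$. Its complement in $K$ is then called *compactly closed*.

Open sets are compactly open, and so are finite intersections of compactly open sets. Throughout we make the standing assumption of [1]:

**(A)** Each $A_i$ has nonempty convex values, each fibre $A_i^{-1}(y_i)=\{x\in K:y_i\in A_i(x)\}$ is compactly open, and $\mathcal F=\{x\in K:x\in A(x)\}$ is compactly closed.

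In particular, $A^{-1}(y)=\bigcap_iA_i^{-1}(y_i)$ is compactly open. As in [1], $]x,z]$ denotes the product of the segments $]x_i,z_i]$. Since $A(p)$ is a product of convex sets, it contains $]x,z]$ whenever it contains $x$ and $z$.

The next definition is [1, Definition 2.1], with both implications written as contrapositives.

DEFINITION 2.2. The family $f$ is *relatively maximal pseudomonotone* if, for all $x,y\in K$,
$$\langle f(y),y-x\rangle\in N\ \Longrightarrow\ \langle f(x),y-x\rangle\in N,\tag{1}$$
and, for all $x,z\in K$,
$$\langle f(x),z-x\rangle\in N\ \Longrightarrow\ \langle f(y),y-x\rangle\in N\ \text{ for some }y\in\,]x,z].\tag{2}$$

We use only one result without proof.

THEOREM 2.1 (Brouwer [4]). *Every continuous map of the simplex*
$$\Delta=\Big\{(t_0,\dots,t_n)\in\mathbb R^{n+1}:t_j\ge0,\ \textstyle\sum_jt_j=1\Big\}$$
*into itself has a fixed point.*

## 3. Existence of Solutions for (VQVIP) and (SVQVIP)

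The following is [1, Theorem 3.1]. The wording of its coercivity condition is discussed in Example 3.1.

THEOREM 3.1. *Assume* (A), *and let $f$ be relatively maximal pseudomonotone. Suppose that a closed compact set $D\subseteq K$ and a point $\tilde y\in D$ satisfy*
$$\tilde y\in A(x)\quad\text{and}\quad\langle f(x),\tilde y-x\rangle\in N\qquad\text{for all }x\in K\setminus D.\tag{3}$$
*Then* (VQVIP) *has a solution, and this solution also solves* (SVQVIP).

*Proof.* Say that $y$ *rules out* $x$ if $y\in A(x)$ and either $x\notin A(x)$ or $\langle f(x),y-x\rangle\in N$. Suppose that (VQVIP) has no solution. Then each $p\in D$ lies in a compactly open set $U$ whose points are all ruled out by a single $y$:

(a) If $p\notin A(p)$, take any $y\in A(p)$ and $U=A^{-1}(y)\setminus\mathcal F$.

(b) If $p\in A(p)$, then $\langle f(p),z-p\rangle\in N$ for some $z\in A(p)$. By (2), $\langle f(y),y-p\rangle\in N$ for some $y\in\,]p,z]\subseteq A(p)$. Take $U=\{x\in A^{-1}(y):\langle f(y),y-x\rangle\in N\}$. By (1), $y$ rules out every point of $U$.

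Finitely many of these sets, $U_1,\dots,U_n$, cover $D$. Let $y_1,\dots,y_n$ be the corresponding points, and add $U_0=K\setminus D$ and $y_0=\tilde y$. Now the compactly open sets $U_0,\dots,U_n$ cover $K$, and $y_j$ rules out every point of $U_j$; for $j=0$ this follows from (3).

Define the continuous map $\pi:\Delta\to K$ by $\pi(t)=\sum_jt_jy_j$. Since $\pi(\Delta)$ is compact, the sets $\pi^{-1}(U_j)$ form an open cover of $\Delta$. Let $d_j(t)$ be the Euclidean distance from $t$ to $\Delta\setminus\pi^{-1}(U_j)$, or $1$ if that set is empty. Then $d_j$ is continuous, and $d_j(t)>0$ exactly when $\pi(t)\in U_j$. Hence $\sum_kd_k>0$, and Theorem 2.1 gives $t\in\Delta$ with
$$t_j=\frac{d_j(t)}{\sum_kd_k(t)},\qquad j=0,\dots,n.$$

Put $x=\pi(t)$. Whenever $t_j>0$ we have $x\in U_j$, so $y_j$ rules out $x$. These $y_j$ lie in the convex set $A(x)$, and thus $x\in A(x)$. They must therefore satisfy $\langle f(x),y_j-x\rangle\in N$. As $N$ is convex,
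$$0=\sum_{j:\,t_j>0}t_j\langle f(x),y_j-x\rangle\in N,$$
a contradiction.

So (VQVIP) has a solution $\bar x$. Testing it with those $y\in A(\bar x)$ that differ from $\bar x$ in at most one coordinate gives (SVQVIP). □

The remainder of this section comments on the statement and is not needed for the proof.

In [1] the coercivity inequality is imposed "for all $x\in K\setminus D$ with $\tilde y\in A(x)$". Condition (3) reads this as including the requirement $\tilde y\in A(x)$, which the proof in [1] also needs. If the phrase only restricted the inequality to those $x$ for which $\tilde y\in A(x)$, the statement would be false.

EXAMPLE 3.1. Take $m=1$, $K=X=Y=\mathbb R$, $C=[0,\infty)$, $f\equiv-1$ and $A\equiv[1,\infty)$. Then (A), (1) and (2) hold. With $D=\{0\}$ and $\tilde y=0$, the restricted condition holds vacuously. There is no solution, because $y=x+1$ violates the inequality at every $x\ge1$.

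REMARK 3.1. The fixed point theorem, as applied in [1], requires $\langle f(\tilde y),\tilde y-x\rangle\in N$ for $x\in\mathcal F\setminus D$. Condition (3) gives this only with $f(x)$ in place of $f(\tilde y)$, which is strictly weaker. For instance, keep the spaces and cone of Example 3.1, and take $A\equiv\mathbb R$ and $f(x)=x$. All hypotheses of Theorem 3.1 hold with $D=\{0\}$ and $\tilde y=0$, but no $\tilde y$ satisfies $\tilde y(\tilde y-x)<0$ for all $x$ outside a compact set. The proof above uses (3) as it stands.

REMARK 3.2. Some input as strong as Brouwer's theorem is unavoidable, because Theorem 3.1 implies it at once. Suppose that a continuous $g:\Delta\to\Delta$ has no fixed point, and let $\varepsilon=\min_x|g(x)-x|>0$. Take $m=1$, $K=D=\Delta$, $f=0$ and
$$A(x)=\{y\in\Delta:|y-g(x)|<\varepsilon\}.$$
All hypotheses of Theorem 3.1 hold, yet $\mathcal F=\emptyset$, contrary to its conclusion.

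## 4. Existence of Solutions for (GVQVIP) and (SGVQVIP)

Conditions (1) and (2) were used only in case (b), so only that case changes for a multivalued operator. We again state the definition of [1] in contrapositive form.

DEFINITION 4.1. The family $F$ is *relatively maximal pseudomonotone* if the following hold:

(i) If $x,y\in K$ and $\langle v,y-x\rangle\in N$ for some $v\in F(y)$, then $\langle u,y-x\rangle\in N$ for all $u\in F(x)$.

(ii) If $x,z\in K$ and $\langle u,z-x\rangle\in N$ for some $u\in F(x)$, then $\langle v,y-x\rangle\in N$ for some $y\in\,]x,z]$ and some $v\in F(y)$.

THEOREM 4.1. *Assume* (A), *and let $F$ be relatively maximal pseudomonotone. Suppose that* (3) *holds for some closed compact set $D\subseteq K$, some $\tilde y\in D$ and some map $f$ with $f(x)\in F(x)$ for all $x\in K$. Then there is $\bar x\in K$ such that $(\bar x,\bar u)$ solves* (GVQVIP) *and* (SGVQVIP) *for every $\bar u\in F(\bar x)$.*

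*Proof.* Suppose that no $\bar x$ solves (GVQVIP) with every $\bar u\in F(\bar x)$. Define "rules out" as before, using $f$, and let $p\in D$. Case (a) is unchanged.

In case (b) there are $u\in F(p)$ and $z\in A(p)$ with $\langle u,z-p\rangle\in N$. Definition 4.1(ii) gives $y\in\,]p,z]\subseteq A(p)$ and $v\in F(y)$ such that the compactly open set
$$U=\{x\in A^{-1}(y):\langle v,y-x\rangle\in N\}$$
contains $p$. By Definition 4.1(i), $y$ rules out every point of $U$.

From the choice of the finite cover onward, the proof of Theorem 3.1 applies unchanged and gives a contradiction. The assertion for (SGVQVIP) follows by varying one coordinate at a time. □

REMARK 4.1. With coercivity read as in (3), Theorem 4.1 contains Theorems 4.1 and 4.2 of [1]. Its proof does not require showing that a selection inherits relative maximal pseudomonotonicity.
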